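# Minima of Cones for Nonlinear Functionals: A Short Proof of the Sparse-Aware Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can approximate a nonlinear functional from finitely many values of its input function. Li, Huang, Feng, Zhou and Kutyniok (2026) showed that, for Hölder functionals, the rate is governed by the sparsity of the inputs in a dictionary. Their proof recovers sparse coefficients with a convolutional network and passes them to a decoder built from a partition of unity. We give a short proof in which no coefficients are recovered. The network is one explicit minimum of cones, and its analysis needs only a volume count, the triangle inequality and a tangent line. This yields the full theorem, with its stated constants, for every $1\le p<\infty$. It also shows that the coherence condition, the encoder error term and the logarithmic factor can be removed.

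## 1. Introduction

Deep neural networks (DNNs) are widely used to learn maps whose inputs are functions (Chen and Chen, 1995; Lu et al., 2021). The basic case is a real-valued functional $\mathcal P$, to be computed from the values $\tilde f=(f(\xi_1),\dots,f(\xi_m))$ of its input. Over classical smoothness classes, the known rates deteriorate quickly with the dimension of the domain (Song et al., 2023).

Li et al. (2026) addressed this difficulty through sparsity. Their main theorem concerns inputs that are close to $s$-term combinations from a dictionary of $N$ functions. For a $\beta$-Hölder functional, it bounds the error by three terms: an encoder error, a best $s$-term approximation error, and a decoder error $(K/\ln K)^{-\beta/s}$, where $K$ measures the size of the decoder. Much of the proof is spent on computing the sparse coefficients of $f$ inside the network. This raises a question: must a network find these coefficients in order to benefit from sparsity?

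It need not. Our **contributions** are the following.

- *A short proof.* We choose finitely many $s$-sparse functions $g_i$ and use the network
$$\psi(y)=\min_i\big\{\mathcal P(g_i)+c\,\|y-\tilde g_i\|\big\}.$$
Its analysis (Appendix A) quotes no result on networks, sparse coding or sampling recovery. It gives the theorem of Li et al., including the stronger form in their appendix (Theorem 2).

- *A stronger statement.* Only the lower discretization inequality is needed, with no condition on mutual coherence. If $D$ is the constant in that inequality and the inputs $f\in F$ are bounded by $B$, then Theorem 1 gives the error
$$\big((1+D)\,\sigma_s(F)_{L_\infty}+12DB\,K^{-1/s}\big)^\beta$$
with at most $168\,m\binom Ns K$ nonzero parameters. Here $\sigma_s(F)$ is the best $s$-term error.

- *Better rates in the applications.* For both input classes treated by Li et al., the exponent of $1/\ln K$ rises from $\beta(\alpha-\frac32)$ to $\beta(\alpha+\frac12)$, where $\alpha$ is the smoothness. The number of random samples is unchanged (Corollary 4).

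Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the approximation theorems, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2. Related works

### 2.1 Encoder-decoder structures

The only earlier proof of Theorem 2 that we know is that of Li et al. (2026). It first bounds the error of a discrete best $s$-term estimator. Using mutual coherence, it then shows that iterative soft thresholding approaches this estimator, and it converts the iteration into a convolutional neural network (CNN) by an earlier construction. Finally, it transfers the modulus of continuity of $\mathcal P$ to coefficient space and adapts the partition of unity and approximate multiplication of Yarotsky (2017) to sparse vectors.

Karnik et al. (2022) use a linear encoder, namely a Johnson–Lindenstrauss embedding, to approximate Hölder functions on sets of low complexity. The exponent in their size bound is determined by the embedding dimension, whose counterpart here is $m$ rather than $s$.

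### 2.2 Extension formulas as neural networks

The minimum of cones is the extension formula of McShane (1934). Applied to a function that is not Lipschitz, it is known as the Pasch–Hausdorff envelope (Rockafellar and Wets, 1998, Chapter 9). Its realization by ReLU networks is also known; see Beck et al. (2019, Section 3.1) and Petersen and Zech (2024). Hong et al. (2026) realize such formulas for $\ell_1$ and $\ell_\infty$ cones with logarithmic depth and linear size. Kratsios (2026) uses a convex variant for functionals on Hilbert spaces. We claim no novelty for the formula or for its realization.

### 2.3 Sparse sampling recovery

Dai and Temlyakov (2023a,b) showed that one-sided universal discretization allows recovery with an error comparable to the best $s$-term error. We use discretization through the same triangle inequality as their proof of Theorem 2.5 in (2023b).

What we add is the observation that this inequality can be applied directly to the cones. Since $\mathcal P(f)$ is not determined by $\tilde f$, there is in general no function on the sample vectors of $F$ to extend. Nevertheless, cones of a suitable slope, centered at the samples of sparse functions, do the work of both the encoder and the decoder.

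## 3. Preliminaries and Background

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and let $\|\cdot\|_q$ be the $\ell_q$ norm of a vector. Let $\Omega\subset\mathbb R^d$ be compact, let $\nu$ be a probability measure on it, and let $\mathcal C(\Omega)$ be the space of real continuous functions with the supremum norm. We fix $1\le p<\infty$ and $0<\beta\le1$, and abbreviate $L_q=L_q(\Omega,\nu)$. The class $C^{0,\beta}(\mathcal C(\Omega))_p$ consists of the functionals satisfying
$$|\mathcal P(f)-\mathcal P(g)|\le\|f-g\|_{L_p}^\beta,\qquad f,g\in\mathcal C(\Omega).$$

### 3.2 Functional neural networks

A DNN with $L$ layers is a composition of $L$ affine maps, with $t\mapsto t_+$ applied coordinatewise between consecutive maps. Its parameters are the entries of its matrices and bias vectors. In a CNN, the linear parts are multichannel convolutions, and the parameters are the filter entries and biases.

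Following Li et al., $\mathcal{NN}(J,M,L,K)$ is the set of compositions $\psi\circ\phi$ in which

- $\phi$ is a CNN with at most $c_1J$ layers and $c_2M$ nonzero parameters;
- $\psi$ is a DNN with at most $c_3L$ layers and $c_4K$ nonzero parameters.

The constants $c_i$ may depend on the fixed data $m,N,s$. This is also so in their proof, where the parameter count of the decoder contains the factor $2^N\binom Ns$ (their Appendix B.2). Our corresponding factor is $m\binom Ns$, which is smaller under their standing assumption $m<N$. Remark 3 treats absolute constants.

### 3.3 Sparse approximation from finite samples

Fix a dictionary $u_1,\dots,u_N\in\mathcal C(\Omega)$, and let $\Sigma_s$ be the set of linear combinations of at most $s$ of its elements. For a seminorm $\|\cdot\|_X$ on $\mathcal C(\Omega)$ and a nonempty set $F\subset\mathcal C(\Omega)$, put
$$\sigma_s(F)_X=\sup_{f\in F}\,\inf_{g\in\Sigma_s}\|f-g\|_X .$$

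Fix sample points $\xi_1,\dots,\xi_m$, and set
$$\tilde f=(f(\xi_j))_{j=1}^m,\qquad \nu_\xi=\frac12\nu+\frac1{2m}\sum_{j=1}^m\delta_{\xi_j}.$$
The points lie in the support of $\nu$, so that $\|\tilde f\|_\infty\le\|f\|_{L_\infty}$. Li et al. use the same convention when they identify $L_\infty(\Omega,\nu_\xi)$ with $L_\infty(\Omega,\nu)$ in their Appendix A.

**Assumption 1** (one-sided universal discretization at level $s$). There is $C_1>0$ such that
$$C_1\|g\|_{L_p}^p\le\frac1m\sum_{j=1}^m|g(\xi_j)|^p\qquad\text{for all }g\in\Sigma_{2s}.$$

We write $D=C_1^{-1/p}$. Li et al. also assume a matching upper bound, which we do not need.

## 4. Rates of approximating nonlinear functionals

### 4.1 Approximation via minima of cones

Let $\rho$ be either of the norms $\|\cdot\|_\infty$ and $m^{-1/p}\|\cdot\|_1$ on $\mathbb R^m$. Both dominate $m^{-1/p}\|\cdot\|_p$, so Assumption 1 gives
$$\|g-g'\|_{L_p}\le D\rho(\tilde g-\tilde g'),\qquad g,g'\in\Sigma_s. \tag{1}$$

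We measure the $s$-term error in any seminorm $\|\cdot\|_X$ for which there are $\kappa_1,\kappa_2>0$ with
$$\|h\|_{L_p}\le\kappa_1\|h\|_X,\qquad \rho(\tilde h)\le\kappa_2\|h\|_X,\qquad h\in\mathcal C(\Omega). \tag{2}$$
There are two main cases.

- **(a)** $X=L_\infty$ and $\rho=\|\cdot\|_\infty$, with $\kappa_1=\kappa_2=1$.
- **(b)** $X=L_p(\Omega,\nu_\xi)$ and $\rho=m^{-1/p}\|\cdot\|_1$, with $\kappa_1=2^{1/p}$ and, by Hölder's inequality, $\kappa_2=2^{1/p}m^{1-1/p}$.

**Theorem 1.** *Let $s\in[N]$, and suppose that Assumption 1 and (2) hold. Let $B>0$, and suppose that $\|f\|_X\le B$ for all $f\in F$. Put $Q=m\binom Ns$. For every $\mathcal P\in C^{0,\beta}(\mathcal C(\Omega))_p$ and every real $T\ge1$, there is a DNN $\psi$ with at most $\log_2(QT)+4$ layers and $168\,QT$ nonzero parameters such that*
$$\sup_{f\in F}|\mathcal P(f)-\psi(\tilde f)|\le\delta^\beta,\qquad \delta:=(\kappa_1+\kappa_2D)\,\sigma_s(F)_X+12\kappa_2DB\,T^{-1/s}.$$

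The proof is in Appendix A.1. The exponent $1/s$ appears because the samples of $\Sigma_s$ form a finite union of subspaces of dimension at most $s$. Covering this union does not require knowing which subspace is closest to a given input.

### 4.2 Error bound for Hölder continuous functionals

We now state the main theorem of Li et al. (2026, Section 4.2), together with its extension to $L_p(\Omega,\nu_\xi)$ from their Appendix B.2. As they do, we take $m<N$ and nonzero vectors $\tilde u_i$. Define
$$\mu=\max_{i\ne j}\frac{|\langle\tilde u_i,\tilde u_j\rangle|}{\|\tilde u_i\|_2\|\tilde u_j\|_2},\qquad \bar s=\frac12\Big(1+\frac1\mu\Big).$$
Their constants $C_5,C_7,C_8,C_9$ are written out in Appendix A.2.

**Theorem 2** (Li et al., 2026). *Let $M\ge1$ and $K\ge2$ be integers, and let $B>0$. Let $F$ be a nonempty subset of $\{f:\|f\|_{\mathcal C(\Omega)}\le B\}$, and let $X$ be $L_\infty$ or $L_p(\Omega,\nu_\xi)$. For every $\mathcal P\in C^{0,\beta}(\mathcal C(\Omega))_p$, there is*
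$$\Phi\in\mathcal{NN}\big(M\log(m+N),\,M(m+N)^2,\,\ln K,\,K\big)$$
*such that*
$$\sup_{f\in F}|\mathcal P(f)-\Phi(\tilde f)|\le\inf_{s<\bar s}\Big\{C_7^\beta e^{-C_5\beta M}+C_8^\beta\,\sigma_s(F)_X^\beta+C_9\,(K/\ln K)^{-\beta/s}\Big\},$$
*where $s$ ranges over the levels at which Assumption 1 holds.*

The original statement takes $F$ to be the whole ball. We allow every subset, because the applications need that form and the whole ball is generally not well approximated by sparse functions.

Our encoder is the identity, and the decoder stays within the original budget. We therefore do not use, and do not reprove, the separate theorem of Li et al. on sparse coding by CNNs (their Section 4.1).

**Remark 3** (absolute constants). The factor $Q$ can be moved from the size to the error. For every $K\ge1$, a DNN with at most $\log_2K+4$ layers and $168K$ nonzero parameters achieves the error
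$$\big((\kappa_1+\kappa_2D)\,\sigma_s(F)_X+12\kappa_2DB\,(Q/K)^{1/s}\big)^\beta .$$
For $K\ge Q$, take $T=K/Q$ in Theorem 1. For $K<Q$, the constant $\mathcal P(0)$ suffices. Indeed, a best approximant $g\in\Sigma_s$ of $f$ has $\|g\|_X\le2B$, so (1) and (2) give $\|f\|_{L_p}\le\kappa_1\sigma_s(F)_X+2\kappa_2DB$.

## 5. Explicit upper bounds for specific input function spaces

This section is not needed for Theorem 2. It shows that the short proof also delivers the applications of that theorem.

### 5.1 Fast coefficient decay and mixed smoothness

Let $u_1,u_2,\dots$ be a finite or infinite system in $\mathcal C(\Omega)$ with $|u_i|\le1$ and $\int u_iu_j\,d\nu=\gamma\delta_{ij}$, where $\gamma>0$. Given $A,\alpha>0$ and $\tau\in\mathbb R$, let $F$ consist of functions $f=\sum_ic_iu_i$ satisfying
$$\sum_{i\ge k}|c_i|\le t_k:=Ak^{-\alpha}(\ln 2k)^\tau\qquad\text{for all }k\ge1. \tag{3}$$

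**Corollary 4.** *Draw $m\asymp(\ln K)^2/\ln\ln K$ sample points independently from $\nu$. For all large $K$, the following holds with probability at least $1-(\ln K)^{-2}$. For every $\mathcal P\in C^{0,\beta}(\mathcal C(\Omega))_2$, there is a DNN $\psi$ with $O(\ln K)$ layers and at most $K$ nonzero parameters such that*
$$\sup_{f\in F}|\mathcal P(f)-\psi(\tilde f)|=O\Big((\ln K)^{-\beta(\alpha+\frac12)}(\ln\ln K)^{\beta(\alpha+\tau+1)}\Big).$$

The proof is in Appendix B. Condition (3) covers both classes in Section 6 of Li et al.

**Example (fast decay).** The class $A_1^\alpha$ is defined by $\sum_i|c_i|\,i^\alpha\le1$. It satisfies (3) with $A=1$ and $\tau=0$.

**Example (mixed smoothness).** For functions in the class $W_A^{a,b}$ on the torus $\mathbb T^d$, with $a>0$, the Fourier coefficients in the $j$-th dyadic hyperbolic layer have absolute sum $O(2^{-aj}(j+1)^{(d-1)b})$. Let $\nu$ be normalized Lebesgue measure. Order the constant $2^{-1/2}$, the cosines and the sines by layer, so that $\gamma=\frac12$. An index $k$ in layer $j\ge1$ satisfies $k\asymp2^jj^{d-1}$, and the layers from $j$ onward have total mass $O(2^{-aj}j^{(d-1)b})$. Hence (3) holds with $\alpha=a$ and $\tau=(d-1)(a+b)$.

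### 5.2 Discussion

Table 1 compares the two approaches. The gain in the last row arises because $C_8$ grows like $s\sqrt m$ when $p=2$. With $\ell_\infty$ cones, the factor in front of the $s$-term error is only $1+D$.

| | Li et al. (2026) | This paper |
|---|---|---|
| Discretization assumed | two-sided | one-sided |
| Coherence condition | $s<\bar s$ | none |
| Encoder error | $C_7^\beta e^{-C_5\beta M}$ | none |
| Decoder rate | $(K/\ln K)^{-\beta/s}$ | $K^{-\beta/s}$ |
| Factor in the decoder size bound | $2^N\binom Ns$ | $m\binom Ns$ |
| Rate on $A_1^\alpha$ and $W_A^{\alpha,b}$ | $(\ln K)^{-\beta(\alpha-3/2)}$, $\alpha>\frac32$ | $(\ln K)^{-\beta(\alpha+1/2)}$, $\alpha>0$ |

*Table 1: Hypotheses and bounds. The last row omits powers of $\ln\ln K$.*

## 6. Conclusion and future work

The sparse-aware approximation theorem rests on two facts. Bounded sets of sparse functions have small nets, and distances between sparse functions are controlled by their samples. A minimum of cones turns these facts directly into a network.

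Both constructions enumerate all $\binom Ns$ supports in the decoder. It would be interesting to identify classes of functionals for which a sparse coding encoder provably avoids this cost.

## Appendix A. Proofs of Section 4

### A.1 Proof of Theorem 1

**Step 1: the centers.** Put $R=2\kappa_2B$ and $\varepsilon=3RT^{-1/s}$. The set $\{\tilde g:g\in\Sigma_s\}$ is a union of $\binom Ns$ subspaces of $\mathbb R^m$, each of dimension at most $s$. In each of them, the ball $\{\rho\le R\}$ has an $\varepsilon$-net of at most $T$ points. If $\varepsilon\ge R$, take $\{0\}$. Otherwise take a maximal $\varepsilon$-separated subset. The open balls of radius $\varepsilon/2$ around its points are disjoint, so comparing volumes bounds their number by $(1+2R/\varepsilon)^s\le(3R/\varepsilon)^s=T$.

Choose $g_1,\dots,g_n\in\Sigma_s$, with $n\le\binom NsT$, whose sample vectors are the points of these nets. Define
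$$\psi(y)=\min_{i\in[n]}\big\{\mathcal P(g_i)+\lambda D\rho(y-\tilde g_i)\big\},\qquad\lambda=\beta\delta^{\beta-1}. \tag{4}$$
The number $\lambda$ is the slope of the concave function $t^\beta$ at $\delta$, so
$$(\delta+t)^\beta\le\delta^\beta+\lambda t\qquad\text{for all }t\ge-\delta. \tag{5}$$

**Step 2: the error.** Fix $f\in F$ and write $r_i=D\rho(\tilde f-\tilde g_i)$. Let $g\in\Sigma_s$ minimize $\|f-g\|_X$. A minimizer exists because $\Sigma_s$ is a finite union of finite-dimensional spaces. Since $0\in\Sigma_s$, we have $\|g\|_X\le2B$, and hence $\rho(\tilde g)\le R$. Thus $\rho(\tilde g-\tilde g_k)\le\varepsilon$ for some $k$. The triangle inequality through $g$, with (1) and (2), gives
$$\|f-g_k\|_{L_p}+r_k\le\big(\kappa_1\sigma_s(F)_X+D\varepsilon\big)+D\big(\kappa_2\sigma_s(F)_X+\varepsilon\big)=\delta .$$
By (1), we also have $\|g_k-g_i\|_{L_p}\le r_k+r_i$ for every $i$. Therefore
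$$\|f-g_k\|_{L_p}\le\delta-r_k,\qquad\|f-g_i\|_{L_p}\le\delta+r_i\quad(i\in[n]).$$
Apply the Hölder condition, and then (5) with $t=-r_k$ and with $t=r_i$. This yields
$$\mathcal P(g_k)+\lambda r_k\le\mathcal P(f)+\delta^\beta,\qquad\mathcal P(g_i)+\lambda r_i\ge\mathcal P(f)-\delta^\beta\quad(i\in[n]).$$
Since $\psi(\tilde f)=\min_i\{\mathcal P(g_i)+\lambda r_i\}$, we obtain $|\mathcal P(f)-\psi(\tilde f)|\le\delta^\beta$.

**Step 3: the size.** According to the choice of $\rho$, the term $\lambda D\rho(y-\tilde g_i)$ is the maximum or the sum over $j\in[m]$ of $\max\{z_{ij},-z_{ij}\}$, where $z_{ij}$ is a constant multiple of $y_j-g_i(\xi_j)$. Round $m$ and $n$ up to powers of two by adding terms $z_{ij}=0$ and repeating $g_1$. Then (4) is a complete binary tree with fewer than $8mn$ leaves $\pm z_{ij}$. Each inner node applies one of
$$\begin{aligned}
\max\{u,v\}&=v_+-(-v)_++(u-v)_+,\\
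\min\{u,v\}&=v_+-(-v)_+-(v-u)_+,\\
u+v&=(u+v)_+-(-u-v)_+,
\end{aligned}$$
and possibly adds a constant $\mathcal P(g_i)$.

Make each level of inner nodes a hidden layer, with at most three neurons per node. The value of a node is an affine function of its own neurons, so every neuron has at most six weights and one bias. Including the output layer, there are at most $\log_2(8mn)+1$ layers and $21\cdot8mn$ nonzero parameters. Since $mn\le QT$, the theorem follows. ∎

### A.2 Proof of Theorem 2

It remains only to compare constants. We first record those of Li et al. Let $\ell_-$ and $\ell_+$ be the smallest and largest of the numbers $\|\tilde u_i\|_2$, and put
$$\theta=(2s-1)\mu,\qquad\zeta=\max\{1,m^{1/p-1/2}\},\qquad C=2s\sum_{i=0}^M\theta^i,\qquad\omega=(1+C_1^{-1})^{1/p}.$$
Their constants are
$$\begin{aligned}
C_5&=-\ln\theta,\qquad C_7=12D\zeta m^{1-1/p}Bs,\\
C_8&=2^{1+1/p}CD\zeta m^{1-1/p}+2^{1/p}\big(1+2\omega+D(2+2\omega)\big),\\
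C_9&=(\tilde c_1^{\,\beta}+C_{\mathcal P})\big(1+(2\bar B)^\beta\big),
\end{aligned}$$
where
$$\tilde c_1=Dm^{-1/p}\ell_+\zeta\sqrt{1+\theta},\qquad\bar B=\frac{Bm}{\ell_-}\Big(6+(6s+2^{1/p}C)N^{1-1/p}\Big),$$
and $C_{\mathcal P}=\sup_{\|w\|_\infty\le\bar B}|\mathcal P(\sum_iw_iu_i)|$.

In both cases (a) and (b), we have $\kappa_1\le2^{1/p}$ and $\kappa_2\le2^{1/p}m^{1-1/p}$. Also $\tilde c_1\ge Dm^{-1/p}\ell_+$ and $\bar B\ge12Bm/\ell_-$. Hence
$$C_8\ge\kappa_1+\kappa_2D,\qquad C_9\ge(2\tilde c_1\bar B)^\beta\ge\big(24DBm^{1-1/p}\big)^\beta\ge(12\kappa_2DB)^\beta. \tag{6}$$

Since $m<N$, the Gram matrix of the normalized vectors $\tilde u_i$ is singular, and so is not strictly diagonally dominant. Thus $(N-1)\mu\ge1$, that is, $\bar s\le N/2$. The infimum in Theorem 2 therefore runs over a subset of $[N]$. If this subset is empty, there is nothing to prove. Otherwise fix a minimizing $s$.

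Apply Theorem 1 with $T=K/\ln K\in[1,2K]$. By (6) and the inequality $(x+y)^\beta\le x^\beta+y^\beta$,
$$\sup_{f\in F}|\mathcal P(f)-\psi(\tilde f)|\le C_8^\beta\,\sigma_s(F)_X^\beta+C_9\,(K/\ln K)^{-\beta/s}.$$
This is the required bound without its first, nonnegative term.

The DNN $\psi$ has at most $\log_2(QK)+5$ layers and $336\,QK$ nonzero parameters. Let $\phi$ be the identity, which is the one-layer CNN with filter $(1)$, stride one and zero bias. Then $\Phi=\psi\circ\phi$ lies in the stated class for every $M\ge1$. ∎

## Appendix B. Proof of Corollary 4

We use two standard facts (Boucheron et al., 2013, Chapter 2). Suppose that $Y$ is an average of $k$ independent random variables with values in $[-t,t]$. Then Hoeffding's inequality gives
$$\mathbb P(|Y-\mathbb EY|>x)\le2e^{-kx^2/(2t^2)}.$$
For any $m$ such averages $Y_1,\dots,Y_m$, we have
$$\mathbb E\max_j|Y_j-\mathbb EY_j|\le t\sqrt{2\ln(2m)/k}.$$

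Let $\eta>0$ be a small constant independent of $K$, and set
$$k=\Big\lfloor\frac{\eta\ln K}{\ln\ln K}\Big\rfloor,\qquad s=2k,\qquad N=\lceil k^{1+1/\alpha}\rceil,\qquad T=\sqrt K.$$
For large $K$, we have $s\le N\le(\ln K)^{1+1/\alpha}$. We use the dictionary $u_1,\dots,u_N$. If the system has fewer than $N$ elements, we use all of them and reduce $s$ to their number if necessary. The tail beyond the dictionary then vanishes, and the other estimates below only improve.

**Discretization.** By Hoeffding's inequality and a union bound,
$$\Big|\frac1m\langle\tilde u_i,\tilde u_j\rangle-\gamma\delta_{ij}\Big|\le\frac\gamma{4s}\qquad\text{for all }i,j\in[N],$$
except with probability at most
$$2N^2e^{-\gamma^2m/(32s^2)}\le2(\ln K)^{2+2/\alpha-c/\eta^2}.$$
Here $c>0$ is independent of $\eta$ and $K$. For small $\eta$ and large $K$, this probability is at most $(\ln K)^{-2}$. Fix sample points outside the exceptional event. Every $g=\sum_iw_iu_i$ with at most $2s$ nonzero coefficients then satisfies
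$$\frac1m\|\tilde g\|_2^2\ge\gamma\|w\|_2^2-\frac\gamma{4s}\|w\|_1^2\ge\frac\gamma2\|w\|_2^2=\frac12\|g\|_{L_2}^2 .$$
Thus Assumption 1 holds with $p=2$ and $D=\sqrt2$.

**Sparse approximation.** Take $\rho=\|\cdot\|_\infty$ and $\|h\|_X=\max\{\|h\|_{L_2},\|\tilde h\|_\infty\}$. Then $\kappa_1=\kappa_2=1$, and we may take $B=t_1$. As is usual for these classes (Temlyakov, 2015; Dai and Temlyakov, 2023a), we keep the leading terms and sparsify the rest. For the second step we use Maurey's method (Pisier, 1981).

Given $f\in F$, put
$$h=\sum_{k<i\le N}c_iu_i,\qquad t=\sum_{k<i\le N}|c_i|\le t_k.$$
If $t=0$, set $Z=0$. Otherwise let $Z$ be the average of $k$ independent random functions, each equal to $t\operatorname{sign}(c_i)u_i$ with probability $|c_i|/t$ for $k<i\le N$. Then $Z\in\Sigma_k$ and $\mathbb EZ=h$. The variance bound and the maximal inequality above give
$$\mathbb E\|h-Z\|_{L_2}\le\frac t{\sqrt k},\qquad\mathbb E\|\tilde h-\tilde Z\|_\infty\le t\sqrt{\frac{2\ln(2m)}k}.$$
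For some realization of $Z$, the norm $\|h-Z\|_X$ is at most the sum of these two bounds. Approximating $f$ by $\sum_{i\le k}c_iu_i+Z\in\Sigma_s$, we obtain
$$\sigma_s(F)_X\le\frac{t_k\big(1+\sqrt{2\ln(2m)}\big)}{\sqrt k}+t_N=O\big((\ln K)^{-\alpha-\frac12}(\ln\ln K)^{\alpha+\tau+1}\big),$$
because $t_N=O(t_k/k)$ and $\ln m\asymp\ln k\asymp\ln\ln K$.

**The network.** For small $\eta$,
$$\binom Ns\le N^s\le K^{2\eta(1+1/\alpha)}\le K^{1/4},\qquad T^{-1/s}\le(\ln K)^{-1/(4\eta)}\le(\ln K)^{-\alpha-1}.$$
For large $K$, Theorem 1 therefore gives a DNN with $O(\ln K)$ layers, at most $168\,mK^{3/4}\le K$ nonzero parameters, and the claimed error. The exceptional event does not depend on $\mathcal P$. ∎
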